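# Depth Brings Gradient Flow to the Computational Threshold in Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether depth changes what gradient flow can learn in an overparameterized tensor factorization. Our test case is the recovery of a rank-one tensor of order $N\ge3$ and side $d$ from $m$ Gaussian measurements. Efficient algorithms are believed to need $m\gtrsim d^{N/2}$, while existing guarantees for unmodified gradient flow need $m\gtrsim d^{N-1}$. We prove that depth closes this gap. With at least two matrices per mode, gradient flow on the unconstrained Tucker factorization reaches the minimax error rate from $d^{N/2}\operatorname{polylog}d$ measurements in polynomial training time. It uses the square loss, a small data-independent initialization and no regularizer. The same holds for tensor PCA. With one matrix per mode and the same measurements, the flow does essentially no better than the zero tensor for a time $\exp(d^{\Omega(1)})$, at every initialization scale.

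## 1. Introduction

An overparameterized network can fit its training data in many ways, and most of them predict poorly. The theory of implicit regularization seeks to explain why gradient descent selects a good fit, and what the architecture contributes to that choice. Matrix and tensor factorizations are its standard models (Gunasekar et al., 2017; Arora et al., 2019; Razin et al., 2021).

Milanesi et al. (2021) and Hariz et al. (2022) made tensor factorizations deep by inserting a product of square matrices in each mode. Their experiments show that depth gives lower rank and more reliable estimates. Hariz et al. also derived a growth law whose exponent increases with depth. Such a law describes the speed of a component, but not whether that component is signal or noise. It leaves open whether a deep factorization can learn something that a shallow one cannot.

Tensor estimation offers a demanding test. A rank-one tensor of order $N$ is determined by $O(d)$ Gaussian measurements, but the best known efficient methods need about $d^{N/2}$. Gradient flow on the sphere is only known to work from about $d^{N-1}$. We show that the range between these two sizes separates deep from shallow Tucker factorizations:

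- At every depth $k\ge2$, gradient flow recovers the target from $d^{N/2}\operatorname{polylog}d$ samples, at the minimax rate and in polynomial training time. This holds at every order $N\ge3$, for tensor sensing and for tensor PCA (Theorem 3.1).
- At depth $k=1$, the flow fails at sensing for superpolynomial time with up to $d^{N-1}/\operatorname{polylog}d$ samples, whatever the initialization scale (Theorem 3.2).

## 2. Problem Setup and Background

**Notation and terminology.** The order $N\ge3$ and the depth $k$ are fixed, and positive constants $C,c$ depend only on them. Tensors are written in calligraphic letters. We write $\mathcal W_{(n)}$ for the mode-$n$ unfolding and $\times_n$ for the mode-$n$ product. Given vectors $x_l$ for some of the modes, $\mathcal W[x]$ is the contraction of $\mathcal W$ with them.

The Euclidean or Frobenius norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. For a $d\times d$ matrix we put $|X|=\|X\|/\sqrt d$ and $\overline{\rm tr}\,X={\rm tr}X/d$. A term $O(\cdot)$ is measured in operator norm for matrices and in Euclidean norm otherwise.

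**Two estimation problems.** The target is $\mathcal T=u_1\otimes\cdots\otimes u_N$, with arbitrary unit vectors $u_n\in\mathbb R^d$. In *tensor sensing* we observe $y_j=\langle\mathcal X_j,\mathcal T\rangle+\sigma\epsilon_j$ for $j\le m$. The $\epsilon_j$ and the entries of the $\mathcal X_j$ are independent standard Gaussians, and $0\le\sigma\le1$. The loss is
$$\mathcal L(\mathcal W)=\frac1{2m}\sum_{j=1}^m\big(\langle\mathcal X_j,\mathcal W\rangle-y_j\big)^2 .$$
In *tensor PCA* we observe $\mathcal Y=\mathcal T+m^{-1/2}\mathcal Z$ with $\mathcal Z$ standard Gaussian. The loss is $\frac12\|\mathcal W-\mathcal Y\|^2$, and we set $\sigma=1$. Throughout, for a large constant $C_0$,
$$d^{N/2}\log^{C_0}d\ \le\ m\ \le\ d^{N-1}/\log^{C_0}d. \tag{1}$$

**Overparameterized deep Tucker factorization.** We train the model of Milanesi et al. (2021),
$$\mathcal W=\mathcal G\times_1P_1\cdots\times_NP_N,\qquad P_n=A^n_1\cdots A^n_k. \tag{2}$$
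Every $A_i^n$ is $d\times d$, and the core $\mathcal G$ has all $d^N$ entries free, so every tensor is representable. Restricting the core to an outer product gives one block of the deep CP model of Hariz et al. (2022). All parameters follow the gradient flow of $\mathcal L(\mathcal W)$ from
$$A_i^n(0)=\alpha O_i^n,\qquad \mathcal G(0)=0, \tag{3}$$
where $\alpha>0$ and the $O_i^n$ are arbitrary orthogonal matrices.

**Related work.** Our starting point is the following law, which extends those of Arora et al. (2019) and Razin et al. (2021).

**Theorem 2.1** (Hariz et al., 2022). *Under gradient flow from a balanced initialization, each nonzero block of $\sum_r\bigotimes_nA_1^{n,r}\cdots A_k^{n,r}w_r^n$ satisfies*
$$\frac d{dt}\Big\|\bigotimes_nw_r^n\Big\|=N\delta_r(t)\,\Big\|\bigotimes_nw_r^n\Big\|^{2-\frac2N+k},$$
*where $\delta_r$ is the inner product of $-\nabla\mathcal L$ with the block formed from the normalized weights.*

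Razin et al. (2021) show that shallow CP factorization initially follows a rank-one trajectory under certain conditions. Recovery theorems are known for a modified flow on fully observed orthogonal tensors (Ge et al., 2021) and for tubal factorizations (Karnik et al., 2024).

Tensor PCA was introduced by Richard and Montanari (2014). Spectral and sum-of-squares methods solve it at $m\approx d^{N/2}$ (Hopkins et al., 2015; Zhang and Xia, 2018). Spectrally initialized descent does the same for sensing (Luo and Zhang, 2022). Statistical-query and low-degree lower bounds support the conjecture that this exponent is optimal (Dudeja and Hsu, 2021; Luo and Zhang, 2022). The guarantee for gradient flow on the sphere is at $m\approx d^{N-1}$ (Ben Arous et al., 2020).

For symmetric targets, gradient methods reach $d^{N/2}$ once the algorithm is changed. Examples are smoothing (Damian et al., 2023), annealing with averaging (Das and Schramm, 2026), and normalized stochastic ascent on a matrix parameter at even order (Ding et al., 2025). For asymmetric targets of even order, Ding et al. (2026) obtain $d^{N-2}$ with a low-memory alternating method. We know of no earlier proof that unmodified gradient flow on a standard factorization attains $d^{N/2}$ at every order.

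Three earlier ideas enter our argument:

- The balancedness identities and singular value dynamics come from Arora et al. (2018, 2019) and Du et al. (2018).
- Stöger and Soltanolkotabi (2021) showed, for matrices, that small initialization acts as a spectral method.
- Gissin et al. (2020) showed, in diagonal models, that depth separates nearly equal growth rates without an exponentially small initialization.

## 3. Main Results

**Theorem 3.1** (Deep factorizations succeed). *Let $k\ge2$. There are constants $C_0,C_1$ such that, for large $d$ and $m$ satisfying (1), the following hold with probability at least $1-e^{-cd}$.*

*(i) In both problems, for every $\alpha\le d^{-C_1}$ there is a time $t_*\le4\alpha^{1-kN}$ such that*
$$\|\mathcal W(t)-\mathcal T\|\le C\Big(\sigma\sqrt{d/m}+\sqrt\alpha\Big)\qquad\text{for all }t\in[t_*,\,t_*+\alpha^{-1/2}].$$

*(ii) In sensing with $\sigma=0$, the flow converges to a point of zero loss for all sufficiently small $\alpha$, and*
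$$\lim_{\alpha\to0}\ \lim_{t\to\infty}\mathcal W(t)=\mathcal T .$$

For $\alpha=d^{-C_1}$ the training time is polynomial in $d$. The rate $\sigma\sqrt{d/m}$ is minimax even among estimators that know the rank (Zhang and Xia, 2018; Luo and Zhang, 2022). The proof also gives a stopping rule: wait a time $\alpha^{-1/4}$ after $\|\mathcal W\|$ first reaches $3/4$. In part (ii), the tensors of zero loss form an affine space of dimension $d^N-m$, and the dynamics alone selects the target from it.

**Theorem 3.2** (Shallow factorizations fail). *Let $k=1$ and consider sensing with any $\sigma\in[0,1]$. Let $d$ be large, let $m$ satisfy (1) with $C_0\ge12$, and put $\Theta=\min(d,\,d^{N-1}/m)^{1/6}$. With probability at least $1-e^{-cd}$, for every $\alpha>0$,*
$$\|\mathcal W(t)\|\le C\sqrt{m/d^N}\qquad\text{for all }t\le e^{c\Theta}.$$
*In particular, $\|\mathcal W(t)-\mathcal T\|\ge1-Cd^{-1/2}$. If $\alpha\ge e^{-c\Theta}$, these bounds hold for all $t\ge0$, although the training loss tends to zero.*

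For example, take $N=3$ and $m=d^{3/2}\log^{C_0}d$. Depth two recovers the target in polynomial time. Depth one has relative error $1-o(1)$ until time $\exp(d^{1/12-o(1)})$, and from a polynomially small initialization it memorizes the data and never generalizes. The two models express exactly the same tensors.

## 4. Proof Overview

Let $\mathcal R=-\nabla\mathcal L(\mathcal W)$. Each mode behaves as a deep linear network driven by a matrix that depends on the other modes.

**Lemma 4.1.** *Fix a mode $n$. Put $B_i=A_i^n$ for $i\le k$, $B_{k+1}=G=\mathcal G_{(n)}$, $P=P_n$ and $H=\mathcal R_{(n)}\bigotimes_{l\ne n}P_l$. Then:*

*(i) $\dot B_i=(B_1\cdots B_{i-1})^\top H\,(B_{i+1}\cdots B_{k+1})^\top$.*

*(ii) There are a diagonal matrix $\Sigma\succeq\alpha I$ and matrices $U_0,U_1,U_2$ with orthonormal columns such that*
$$B_1B_1^\top=U_0\Sigma^2U_0^\top,\quad B_k^\top B_k=U_1\Sigma^2U_1^\top,\quad P=U_0\Sigma^kU_1^\top,\quad G=U_1(\Sigma^2-\alpha^2I)^{1/2}U_2^\top .$$

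*(iii) $\|A_i^n\|^2=d\alpha^2+\|\mathcal G\|^2$. Hence $b:=|A_i^n|\ge\alpha$ does not depend on $i$ or $n$.*

**Sketch of the proof of Theorem 3.1.** Near the origin, $\mathcal R$ is the target plus Gaussian noise. All singular values of its unfoldings are close to $\rho\asymp\sqrt{d^{N-1}/m}\gg1$. The direction $u_n$ leads the others only by a factor $1+\theta$, with $\theta\asymp\rho^{-2}$.

If $H$ were constant, a singular value of the layers would grow roughly as $\dot a=\varsigma a^k$, where $\varsigma$ is the matching singular value of $H$. For $k\ge2$ this equation blows up in finite time. The leading direction therefore escapes when the others have grown only by a factor $\theta^{-1/(k-1)}$.

The difficulty is that $H$ is not constant. Distortions in one mode reweight the same, much larger, noise tensor in the other modes. We control this feedback in three phases.

1. We compare the flow with an explicit solution in a norm that mixes $|\cdot|$ and $\|\cdot\|_{\rm op}$. The feedback has a small coefficient in this norm. Each mode develops one large singular value, aligned with $u_n$.
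2. These singular values may grow at very different speeds. We show that $H(t)H(t')^\top$ remains nearly a nonnegative combination of $I$ and $u_nu_n^\top$. A maximum principle then preserves the alignment.
3. The model is now effectively of rank one, and a local analysis gives convergence.

**Sketch of the proof of Theorem 3.2.** For $k=1$ the scalar equation is linear, so separating the signal requires growth by a factor $e^{1/\theta}$. The same comparison shows that the factors stay nearly isotropic until the core fits the data, unless $\alpha$ is extremely small. In that case the flow needs an extremely long time to leave the origin.

Complete proofs are in Appendix A.

## 5. Conclusion

A second matrix in each mode lowers the number of measurements needed for polynomial-time training from nearly $d^{N-1}$ or more to $d^{N/2}\operatorname{polylog}d$. The faster growth that comes with depth thus has a statistical consequence: it lets the flow use a spectral gap too narrow for the shallow model.

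The theorems concern rank-one targets, Gaussian data, continuous time and the initialization (3). They do not cover higher rank, entrywise sampling or CP cores.

## A. Proofs

The constants $C,c$ do not depend on $C_0$, $C_1$ or $\alpha$. We take $d$ large once $C_0$ and $C_1$ are fixed. Derivatives of norms, maxima and ordered eigenvalues are upper right derivatives.

The flow exists for all time, since it travels at most $\sqrt{t\,\mathcal L(0)}$ by time $t$. We may assume $O_i^n=I$. Indeed, put $Q_i=O_1^n\cdots O_i^n$, and replace $A_i^n$ by $Q_{i-1}A_i^nQ_i^\top$ and $\mathcal G$ by $\mathcal G\times_nQ_k$. This is an isometry of parameter space that preserves $\mathcal W$.

### A.1. Dynamics of one mode

**Proof of Lemma 4.1.** Part (i) follows from $\langle\mathcal R,\mathcal W\rangle=\langle H,B_1\cdots B_{k+1}\rangle$. It shows that $B_i^\top B_i-B_{i+1}B_{i+1}^\top$ is constant. This difference is $0$ for $i<k$ and $\alpha^2I$ for $i=k$. Taking traces gives (iii).

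The same identities give $PP^\top=(B_1B_1^\top)^k$ and $P^\top P=(B_k^\top B_k)^k$. Diagonalize $B_k^\top B_k=\alpha^2I+GG^\top$ as $U_1\Sigma^2U_1^\top$ and put $U_0=PU_1\Sigma^{-k}$. This gives (ii). ∎

Let $a\ge\check a$ be the two largest entries of $\Sigma$, and put $g=\sqrt{a^2-\alpha^2}$. Let $x,z,v$ be the columns of $U_0,U_1,U_2$ corresponding to $a$, and put $\check P=P-a^kxz^\top$. We add a mode subscript when needed, and write $u=u_n$.

**Lemma A.1.** *We always have $\frac d{dt}\check a\le\check a^k\|H\|_{\rm op}$. While $r=\check a/a\le1/2$, the vectors $x,z,v$ can be chosen differentiably, and*
$$\tfrac d{dt}(ax)=a^k\big(Hv+O(r^2\|H\|_{\rm op})\big),\qquad \tfrac d{dt}(av)=a^k\big(H^\top x+O(r^2\|H\|_{\rm op})\big),$$
$$\|\dot z\|\le Cra^{k-1}\|H\|_{\rm op},\qquad \big|\tfrac d{dt}\check P\big|\le C\big(\check a^{2k-1}+d^{-1/2}\check a^ka^{k-1}\big)\|H\|_{\rm op}.$$

*Proof.* Put $S_0=B_1B_1^\top$, $S_1=B_k^\top B_k$ and $S_2=G^\top G$. By Lemma 4.1,
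$$\dot S_0=H(PG)^\top+PGH^\top,\quad \dot S_1=P^\top HG^\top+GH^\top P,\quad \dot S_2=(PG)^\top H+H^\top PG.$$
A unit eigenvector $y$ of $S_0$ with eigenvalue $\check a^2$ satisfies $y^\top\dot S_0y\le2\check a^{k+1}\|H\|_{\rm op}$. This proves the first claim. Similarly, $\dot a=a^{k-1}g\langle x,Hv\rangle$.

The vectors $x,z,v$ are the top eigenvectors of $S_0,S_1,S_2$. In each case the reduced resolvent is $a^{-2}(I+O(r^2))$ on the orthogonal complement. Also $g=a(1+O(r^2))$. Removing the top singular component of $PG$, $P$ or $G$ leaves operator norm at most $\check a^{k+1}$, $\check a^k$ or $\check a$, respectively. The formula for the derivative of a simple eigenvector now gives the bound on $\dot z$ and
$$\dot x=a^{k-1}\big((I-xx^\top)Hv+O(r^2\|H\|_{\rm op})\big),$$
with the symmetric formula for $\dot v$. The equations for $ax$ and $av$ follow.

Finally, differentiate $\check P=(I-xx^\top)P(I-zz^\top)$. Since $\dot P=\sum_iS_0^{i-1}HG^\top S_1^{k-i}$, the term containing $\dot P$ has operator norm at most $k\check a^{2k-1}\|H\|_{\rm op}$. The other terms are $-x\dot x^\top\check P$ and $-\check P\dot zz^\top$. They have rank one, which supplies the factor $d^{-1/2}$. ∎

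### A.2. Gaussian estimates

In both problems $\mathcal R=\mathcal Y-Q\mathcal W$. For PCA, $Q$ is the identity. For sensing, let $M\mathcal W=m^{-1/2}(\langle\mathcal X_j,\mathcal W\rangle)_j$ and $\tilde y=y/\sqrt m$. Then $Q=M^*M$ and $\mathcal Y=M^*\tilde y$.

In both problems we can write
$$\mathcal Y=\lambda\mathcal T+\nu\mathcal Z,\qquad \mathcal Z\text{ standard Gaussian}.$$
To see this for sensing, note that the components of the $\mathcal X_j$ orthogonal to $\mathcal T$ are independent of $y$. Take $\nu=\|y\|/m$, and give $\mathcal Z$ an independent Gaussian coordinate $z_0$ along $\mathcal T$. Then $\lambda=m^{-1}\sum_jy_j\langle\mathcal X_j,\mathcal T\rangle-\nu z_0$. We define
$$\rho=\nu d^{(N-1)/2},\qquad \delta=\rho^{-1}+d^{-1/2},\qquad\kappa=d^N/m .$$

**Lemma A.2.** *With probability at least $1-e^{-cd}$, both $\lambda$ and $\nu\sqrt m$ lie in $[1/2,2]$, and the following hold.*

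*(a) For every set $J$ of $j$ modes and all unit vectors $x_l,x_l'$ $(l\notin J)$,*
$$\langle\mathcal Z[x],\mathcal Z[x']\rangle=d^j\prod_{l\notin J}\langle x_l,x_l'\rangle+O\big(d^{(j+1)/2}+d\big).$$

*(b) For every $n$ and all $d\times d$ matrices $X_l$ $(l\ne n)$,*
$$\Big|d^{1-N}\mathcal Z_{(n)}\Big(\bigotimes_{l\ne n}X_l\Big)\mathcal Z_{(n)}^\top-\Big(\prod_{l\neq n}\overline{\rm tr}X_l\Big)I\Big|\le Cd^{-1/2}\prod_{l\ne n}\|X_l\|_{\rm op}.$$

*(c) For all rank-one unit tensors $\mathcal F,\mathcal F'$,*
$$\langle Q\mathcal F-\mathcal F,\mathcal F'\rangle=O(\sqrt{d/m}),\qquad\langle\mathcal Y-Q\mathcal T,\mathcal F\rangle=O(\sigma\sqrt{d/m}).$$

*(d) In sensing, $MM^*=\kappa(I+O(d^{-1/2}))$, and $\|(M^*e)_{(n)}\|_{\rm op}\le C\rho\|e\|$ for all $e\in\mathbb R^m$ and all $n$.*

*Proof.* The bounds on $\lambda$ and $\nu$ follow from Bernstein's inequality and the Gaussian tail bound.

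Each remaining claim bounds a multilinear form with at most $2N$ arguments. Its supremum over unit balls is at most twice its maximum over $1/(4N)$-nets. The product of these nets has at most $e^{Cp}$ points, where $p$ is the total dimension of the arguments.

At each point we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a standard Gaussian vector $\mathbf g$, with probability at least $1-2e^{-s}$,
$$\mathbf g^\top B\mathbf g={\rm tr}B+O\big(\|B\|\sqrt s+\|B\|_{\rm op}\,s\big).$$
We take $s=Cp$ and a union bound.

For (a), $\|B\|\le d^{j/2}$, $\|B\|_{\rm op}\le1$ and $p\le Cd$.

For (b), take $\|X_l\|_{\rm op}\le1$ and test against a matrix $X_n$ with $\|X_n\|\le1$. Then $\|B\|\le d^{(N-1)/2}$, $\|B\|_{\rm op}\le1$ and $p\le Cd^2$. The deviation is at most $Cd^{(N+1)/2}$. Dividing by $d^{N-1}\sqrt d$ gives $Cd^{1-N/2}\le Cd^{-1/2}$.

For (c) in sensing, $\|B\|\le m^{-1/2}$, $\|B\|_{\rm op}\le m^{-1}$ and $p\le Cd$, with an extra factor $\sigma$ for the second form. For PCA, use (a) with $j=0$.

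For (d), apply the argument to $\langle M^*e,M^*e'\rangle$, and to the same form after contracting each tensor with a vector in mode $n$. Here $p\le Cm$ and $\|B\|_{\rm op}\le1/m$. The norm $\|B\|$ is at most $d^{N/2}/m$ and $d^{(N-1)/2}/m$, respectively. Both claims follow from $m\le d^{N-1}$. ∎

The rest of the proof is deterministic on this event, which does not depend on $\alpha$. On it, $\|Q\|_{\rm op},\|\mathcal Y\|\le d^N$. Part (a) also gives
$$\|\mathcal Z[x]\|\le Cd^{\max(j,1)/2},\qquad \|\mathcal Z[x]\times_lE\|\le Cd^{j/2}|E|\quad(j\ge2,\ l\in J). \tag{4}$$
The second bound holds because, by the first, the mode-$l$ unfolding of $\mathcal Z[x]$ has operator norm at most $Cd^{(j-1)/2}$.

Write the polar decomposition $\mathcal Y_{(n)}=\rho DV^\top$, where $D\succ0$ and $V^\top V=I$. By (a) with $j=N-1$ and $j=1$,
$$\rho^2D^2=\rho^2I+\lambda^2uu^\top+O\big(d^{N/2}/m+\sqrt{d/m}\big).$$
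The matrix square root is Lipschitz near $I$, so (1) yields
$$D=I+\theta_*uu^\top+O(\theta_*\log^{-C_0}d),\qquad\theta_*=\sqrt{1+\lambda^2/\rho^2}-1\asymp\rho^{-2}. \tag{5}$$

### A.3. Comparison with an explicit solution

This subsection applies to every $k\ge1$. Fix $\theta\in[0,1]$, $\Lambda\ge1$ and $\gamma>0$ with $\delta\le\gamma^2$ and $\Lambda\gamma\le1/4$. The letter $K$ denotes any quantity of the form $C\Lambda^C$.

Given a smooth function $\beta(\tau)$, positive on the interval considered, define a clock by
$$\tau(0)=0,\qquad\dot\tau=\rho\,\beta\,b^{k(N-1)}\bar a^{k-1},\qquad\bar a=\alpha\cosh\tau .$$
Define $\tau_+\ge\tau$ by
$$\int_0^{\tau_+}\operatorname{sech}^{k-1}=(1+\theta)\int_0^\tau\operatorname{sech}^{k-1}.$$
Put $\bar a_+=\alpha\cosh\tau_+$ and $\varepsilon_+=\bar a_+/\bar a-1$. Then $d\tau_+/d\tau=(1+\theta)(\bar a_+/\bar a)^{k-1}$.

Let $\Omega=\tau I+(\tau_+-\tau)uu^\top$ and $D_0=I+\theta uu^\top$. The reference matrices are $\bar B_i=\alpha\cosh\Omega$ for $i\le k$ and $\bar B_{k+1}=\alpha\sinh\Omega$. They solve
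$$\bar a^{k-1}\frac{d\bar B_i}{d\tau}=(\bar B_1\cdots\bar B_{i-1})^\top D_0\,(\bar B_{i+1}\cdots\bar B_{k+1})^\top. \tag{6}$$

We compare them with $\tilde B_i=B_i$ for $i\le k$ and $\tilde B_{k+1}=GV$, in the norm $\|X\|_\gamma=|X|+\gamma\|X\|_{\rm op}$. This norm satisfies $\|X\|_\gamma\le2\|X\|_{\rm op}$ and $\|XYZ\|_\gamma\le\|X\|_{\rm op}\|Y\|_\gamma\|Z\|_{\rm op}$. Taking maxima over all modes and layers, put
$$\Delta=\max\frac{\|\tilde B_i-\bar B_i\|_\gamma}{\bar a},\qquad\Delta_\perp=\max\frac{\|G(I-VV^\top)\|_{\rm op}}{\bar a},$$
$$\xi=\max\frac{\|(\mathcal R/\beta-\mathcal Y)_{(n)}\|_{\rm op}}\rho,\qquad\mu=\max\|D-D_0\|_{\rm op}.$$
Finally, let $\tilde H=H/(\rho\beta b^{k(N-1)})$.

**Lemma A.3.** *On any initial interval where $\Delta\le\gamma^2$, $\xi\le\gamma$ and $\tau_+\le\tau+\log\Lambda$,*
$$\|\tilde H-DV^\top\|_{\rm op}\le K(\Delta+\delta\varepsilon_++\xi), \tag{7}$$
$$\Delta_\perp(\tau)\le K\int_0^\tau e^{-(\tau-\tau')}(\Delta+\delta\varepsilon_++\xi)\,d\tau'\le K\gamma, \tag{8}$$
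$$\Delta(\tau)\le Ke^{K\gamma\tau}\int_0^\tau e^{(k-1)(\tau-\tau')}(\mu+\delta\varepsilon_++\xi)\,d\tau'. \tag{9}$$

*Proof.* Let $\varepsilon=\max|A_i^l/b-I|$ and $\varepsilon_{\rm op}=\max\|A_i^l/b-I\|_{\rm op}$. We have $|A_i^l/\bar a-I|\le\Delta+d^{-1/2}\varepsilon_+\le1/2$ and $|A_i^l|=b$. Therefore
$$\varepsilon\le2(\Delta+\delta\varepsilon_+),\qquad\delta\varepsilon_{\rm op}\le C\delta(\Delta/\gamma+\varepsilon_+)\le C(\gamma\Delta+\delta\varepsilon_+).$$
Since $|A_i^l/b|=1$, the deviation of the trace is of second order:
$$\overline{\rm tr}(A_i^l/b-I)=-\tfrac12|A_i^l/b-I|^2 .$$
Expanding the product shows that $E_l=P_l/b^k-I$ satisfies $|E_l|\le K\varepsilon$, $\|E_l\|_{\rm op}\le K\varepsilon_{\rm op}$ and $\overline{\rm tr}E_l=O(K\varepsilon^2)$.

Put $E=\bigotimes_{l\ne n}(I+E_l)-I$, so that
$$\tilde H=DV^\top+\rho^{-1}\mathcal Y_{(n)}E+O(K\xi).$$
The matrix $E$ is a sum of boundedly many Kronecker products, each containing some $E_l$. By (4), $\rho^{-1}\|\mathcal Y_{(n)}E\|_{\rm op}\le K(\varepsilon+\varepsilon_{\rm op}/\rho)$, which proves (7). Multiplying $\bar a^{k-1}dG/d\tau=P^\top\tilde H$ by $I-VV^\top$ and integrating gives (8).

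The component of $\tilde H$ along $V$ obeys a better bound. We have $\rho^{-1}\mathcal Y_{(n)}EV=\rho^{-2}\mathcal Y_{(n)}E\mathcal Y_{(n)}^\top D^{-1}$. Apply Lemma A.2(b) to the part quadratic in $\mathcal Z$. Each remaining part has rank one and operator norm at most $K\varepsilon_{\rm op}$. Thus
$$|\rho^{-1}\mathcal Y_{(n)}EV|\le K(\varepsilon^2+d^{-1/2}\varepsilon_{\rm op})\le K(\gamma\Delta+\delta\varepsilon_+).$$
Combining this with (7), we obtain
$$\|\tilde HV-D_0\|_\gamma\le K(\gamma\Delta+\mu+\delta\varepsilon_++\xi). \tag{10}$$

Now split $\tilde HG^\top=\tilde HV(GV)^\top+\tilde H(I-VV^\top)G^\top$. By (7) and (8), the last term is $O(K\gamma\bar a(\Delta+\delta\varepsilon_++\xi))$. By Lemma 4.1(i), the $\tilde B_i$ therefore solve (6) up to an error whose $\|\cdot\|_\gamma$-norm is at most $K\bar a^k$ times the right side of (10).

The right side of (6) has $k$ variable factors. For both systems, each factor has operator norm at most $(1+\gamma)\bar a_+$. Subtracting the two systems and telescoping gives
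$$\frac{d(\bar a\Delta)}{d\tau}\le\Big(k\frac{d\tau_+}{d\tau}+K\gamma\Big)\bar a\Delta+K\bar a(\mu+\delta\varepsilon_++\xi).$$
We have $\Delta(0)=0$, $\tau\le\tau_+\le\tau+\log\Lambda$ and $\bar a(\tau')/\bar a(\tau)\le2e^{\tau'-\tau}$. Grönwall's inequality now gives (9). ∎

### A.4. Proof of Theorem 3.1

Let $k\ge2$, and set
$$\eta=\log^{-3}d,\qquad\Lambda=\log^4d,\qquad\gamma=\log^{-C_0/8}d .$$
Then $\delta\le C\gamma^4$. We choose $C_0$ so that $K\gamma\le1/\Lambda$ for each of the finitely many quantities $K$ below.

In Phases 1 and 2, all layers have operator norm at most $d^C\alpha$. For large $C_1$ we therefore have, throughout those phases,
$$\|\mathcal R-\mathcal Y\|\le d^N\|\mathcal W\|\le d^{-2N}. \tag{11}$$

#### Phase 1: one singular value separates in each mode

Use Section A.3 with $\beta=1$ and $\theta=\theta_*$. Let $F(\tau)=\int_\tau^\infty\operatorname{sech}^{k-1}$. Since $k\ge2$, this integral is finite and $F(\tau)\asymp e^{-(k-1)\tau}$. The definition of $\tau_+$ becomes
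$$F(\tau)-F(\tau_+)=\theta\,(F(0)-F(\tau)).$$
Thus $\tau_+\to\infty$ as $F(\tau)$ decreases to $\theta F(0)/(1+\theta)$. There is consequently a first $\tau_1$ at which $\tau_+-\tau=\log\Lambda$, and
$$\theta e^{(k-1)\tau_1}\le C,\qquad\tau_1\le C\log d.$$
For $\tau\le\tau_1$, the same identity gives $(\tau_+-\tau)\operatorname{sech}^{k-1}\tau_+\le C\theta$. Hence $\varepsilon_+\le K\theta e^{(k-1)\tau}$.

As long as $\Delta\le\gamma^2$ and $\tau\le\tau_1$, (5) and (11) give $\mu+\xi\le C\gamma^8\theta$. Then (9) gives
$$\Delta\le K(\gamma^8+\delta\tau)\,\theta e^{(k-1)\tau}\le K\gamma^4<\gamma^2 .$$
By continuity, Lemma A.3 applies on all of $[0,\tau_1]$. Since $\dot\tau\ge\rho\alpha^{kN-1}$, the value $\tau_1$ is reached at a time $t_1\le\alpha^{1-kN}$.

Put $b_1=\bar a(\tau_1)\in[\alpha,d^C\alpha]$. At time $t_1$ we have $\Lambda/2\le\bar a_+/b_1\le\Lambda$ and $\|\tilde B_i-\bar B_i\|_{\rm op}\le\gamma b_1$. Perturbation of a simple top singular vector, together with (7) and (8), gives in every mode, after a choice of sign,
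$$\begin{gathered}a\ge\Lambda b_1/3,\qquad\check a\le(1+\gamma)b_1,\\ \|x-u\|+\|z-u\|+\|v-Vu\|+|\check P/b_1^k-I|+\|\tilde H-V^\top\|_{\rm op}\le K\gamma\le1/\Lambda .\end{gathered}\tag{12}$$

#### Phase 2: growth preserves alignment

Let $t_2$ be the first time at which $\max_na_n=d^{N+2}b_1$. We claim that on $[t_1,t_2]$, in every mode,
$$a\ge b_1/\eta,\quad\check a\le2b_1,\quad|\check P/b_1^k-I|\le\eta,\quad\|z-u\|\le\eta,\quad\|x-u\|\le\sqrt\eta. \tag{13}$$
These inequalities are strict at $t_1$. We assume them up to some time and show that they remain strict.

*Step 1: the structure of $H$.* Fix $n$ and put $\mathcal U=\bigotimes_{l\ne n}u_l$. For a set $J$ of modes other than $n$, let $J^c$ be its complement among those modes. Define
$$p_J=b_1^{k|J|}\prod_{l\in J^c}a_l^k,\qquad w_0=\lambda p_\emptyset,\qquad w_J=\nu d^{|J|/2}p_J\quad(|J|\ge2).$$
Let $h$ be the norm of the vector $w=(w_0,(w_J)_{|J|\ge2})$. Put $\hat w=w/h$ and $\hat H=H/h$. The unit vector $\hat w$ has at most $2^N$ entries, all nonnegative.

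For a unit vector $y$ in mode $n$, we have $H^\top y=\mathcal R[y]\times_{l\ne n}P_l^\top$. By (11), replacing $\mathcal R$ by $\mathcal Y$ costs $O(\eta w_0)$. Since $P_l^\top u_l=a_l^k(u_l+O(\eta))$, the signal contributes $w_0\langle y,u\rangle\mathcal U+O(\eta w_0)$.

In the noise term, expand $P_l^\top=a_l^kz_lx_l^\top+\check P_l^\top$, and let $J$ be the set of modes in which $\check P_l$ is chosen. By (4), a term with $|J|\le1$ has norm at most $C\nu\sqrt d\,p_J\le\eta w_0$. By (4) and (13), a term with $|J|\ge2$ equals $w_J(\mathcal E_J(t,y)+O(\eta))$, where
$$\mathcal E_J(t,y)=d^{-|J|/2}\,\mathcal Z\big[y,(x_l(t))_{l\in J^c}\big]\otimes\bigotimes_{l\in J^c}u_l ,$$
with each factor placed in its own mode.

Lemma A.2(a) and $\langle x_l(t),x_l(t')\rangle=1-O(\eta)$ give
$$\langle\mathcal E_J(t,y),\mathcal E_J(t',y')\rangle=\langle y,y'\rangle+O(\eta).$$
By (4), contracting $\mathcal E_J$ with $u_l$ for any $l\in J$ leaves norm $O(d^{-1/2})$. So $\mathcal E_J$ has inner product $O(d^{-1/2})$ with $\mathcal U$, and with $\mathcal E_{J'}(t',y')$ for $J'\ne J$. For any two times we conclude that
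$$\hat H(t)\hat H(t')^\top=\hat w_0(t)\hat w_0(t')\,uu^\top+\sum_{|J|\ge2}\hat w_J(t)\hat w_J(t')\,I+O(\eta). \tag{14}$$
We also obtain $\hat H\mathcal U=\hat w_0u+O(\eta)$.

In particular, $\|\hat H\|_{\rm op}\le2$ and $\|\hat H^\top u\|=1+O(\eta)$. As $\hat H$ is a positive multiple of $\tilde H$, (12) gives $\hat H(t_1)=V^\top+O(\eta)$.

*Step 2: exponential growth.* For this mode, use the clock $ds=a^{k-1}h\,dt$, with $s=0$ at $t_1$. Put $\mathbf p=ax$ and $\mathbf q=av$. Lemma A.1 and (12) give
$$\frac{d\mathbf p}{ds}=\hat H\mathbf q+O(\eta a),\qquad\frac{d\mathbf q}{ds}=\hat H^\top\mathbf p+O(\eta a),\qquad\mathbf q(0)=\hat H(0)^\top\mathbf p(0)+O(\eta a(0)).$$
Let $\pi$ be Lebesgue measure plus a unit mass at $0$, and put $\mathcal I(s)=\int_{[0,s]}a\,d\pi$. Then
$$\mathbf q(s)=\int_{[0,s]}\hat H^\top\mathbf p\,d\pi+O(\eta\,\mathcal I(s)). \tag{15}$$
By (13) and (14), the squared norm of this integral is $\|\int a\hat w\,d\pi\|^2+O(\eta\mathcal I^2)$. The entries of $\int a\hat w\,d\pi$ sum to at least $\mathcal I$, so its squared norm is at least $2^{-N}\mathcal I^2$. Since $\|\mathbf q\|=a=d\mathcal I/ds$, we get
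$$a(s)\ge c\,\mathcal I(s)\ge c\Lambda b_1e^{cs}. \tag{16}$$
This improves the first inequality in (13). It also shows that $s\le C\log d$ up to time $t_2$.

*Step 3: alignment.* Put $p_\parallel=\langle\mathbf p,u\rangle$ and $p_\perp=\|\mathbf p-p_\parallel u\|$. Let $\Gamma(s,s')=\langle\hat w(s),\hat w(s')\rangle\ge0$. Substitute (15) into the equation for $\mathbf p$, and use (14) and (16):
$$\frac{dp_\parallel}{ds}\ge\int_{[0,s]}\Gamma(s,s')p_\parallel(s')\,d\pi-C\eta a,\qquad\frac{dp_\perp}{ds}\le\int_{[0,s]}\Gamma(s,s')p_\perp(s')\,d\pi+C\eta a .$$
Let $f(s)=C_2\eta(1+s)$ with $C_2$ a large constant. In our range $f\le1$, and initially $p_\perp<fp_\parallel$.

Suppose equality first occurs at $s$. Then $p_\perp(s')\le f(s)p_\parallel(s')$ for all $s'\le s$, so
$$\frac d{ds}(p_\perp-fp_\parallel)\le2C\eta a-C_2\eta p_\parallel<0 .$$
This is a contradiction. Hence $\|x-u\|\le C\eta\log d<\sqrt\eta$.

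*Step 4: the other singular directions.* By (16),
$$\int\|H\|_{\rm op}\,dt\le2\int a^{1-k}ds\le Cb_1^{1-k}/\Lambda .$$
By Lemma A.1, $\check a^{1-k}$ decreases by at most $Cb_1^{1-k}/\Lambda$. The vector $z$ moves by at most $C\int(b_1/a)\,ds\le C/\Lambda$. The matrix $\check P/b_1^k$ moves by at most $C/\Lambda+Cd^{-1/2}\log d$ in the norm $|\cdot|$. Since $1/\Lambda=o(\eta)$, all inequalities in (13) remain strict, which proves the claim.

Moreover, $ds/dt\ge\frac12(\alpha/\eta)^{kN-1}$ and $s\le C\log d$. So $t_2$ is finite, and $t_2-t_1\le\alpha^{1-kN}$. Pairing (15) with $\mathcal U$ gives $\langle v,\mathcal U\rangle\ge-C\eta$. Thus, at time $t_2$,
$$\mathcal G[z_1,\dots,z_N]\ge-C\eta a_1. \tag{17}$$

#### Phase 3: convergence

Write $a=a_1$, and put
$$\omega=a^{kN+1},\qquad\mathcal F=\bigotimes_nx_n,\qquad\varphi=\max_n\|x_n-u_n\|,\qquad\varepsilon=d^{N+1}b_1/a.$$
We work from $t_2$ for as long as
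$$\check a_n\le3b_1\ \text{ for all }n,\qquad a\ge d^{N+2}b_1/2,\qquad\omega\le2,\qquad\varphi\le2\sqrt\eta. \tag{18}$$
By Lemma 4.1(iii), each $a_n^2$ and $\|\mathcal G\|^2$ equal $a^2+O(db_1^2)$. In particular, (18) is strict at $t_2$.

Projecting $\mathcal G$ onto $z_n$ in mode $n$ changes it by at most $3\sqrt d\,b_1$. Hence $\mathcal G=\pm a\bigotimes_nz_n+O(\sqrt d\,b_1)$. The sign is positive by (17) and continuity. Therefore
$$\mathcal W=\omega\big(\mathcal F+O(\sqrt d\,b_1/a)\big),\qquad\mathcal R=Q(\mathcal T-\omega\mathcal F)+(\mathcal Y-Q\mathcal T)+O(\varepsilon).$$
The tensor $\mathcal T-\omega\mathcal F$ is a sum of at most $2^N$ orthogonal rank-one tensors. Lemma A.2(c) and $\|\mathcal R\|\le Cd^N$ thus give
$$\mathcal R_{(n)}\mathcal W_{(n)}^\top=\omega\big((u_n-\omega x_n)x_n^\top+O(\zeta)\big),\qquad\zeta=\varepsilon+\varphi^2+\sqrt{d/m}\,\big(\sigma+\|\mathcal T-\omega\mathcal F\|\big).$$
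The derivative of $A_1^n(A_1^n)^\top$ is this matrix plus its transpose. Differentiate its top eigenvalue and eigenvector, using the clock $ds=\omega a^{-2}dt$:
$$\frac{d\omega}{ds}=(kN+1)\,\omega\,(1-\omega+O(\zeta)),\qquad\frac{dx_n}{ds}=u_n-x_n+O(\zeta). \tag{19}$$

Under (18) we have $\zeta\le C\eta$. So $\varphi$ stays at most $\sqrt\eta$, and $da/ds\ge a/4$ until $\omega$ reaches $1/2$ at some time $t_3$. It follows that
$$t_3-t_2=\int a^{1-kN}ds\le Ca(t_2)^{1-kN}\le\alpha^{1-kN}.$$
After $t_3$, $\omega$ stays in $[1/2,3/2]$ and $ds\asymp dt$. Also $\varepsilon\le\sqrt\alpha$ if $C_1$ is large.

Put $\psi=\varphi+|\omega-1|$. Since $\|\mathcal T-\omega\mathcal F\|\le C\psi$, (19) gives, after $t_3$,
$$\frac{d\psi}{ds}\le-\frac\psi2+C\big(\sigma\sqrt{d/m}+\sqrt\alpha\big).$$
As $\|\mathcal W-\mathcal T\|\le C(\psi+\varepsilon)$, the bound in part (i) holds from the time $t_*=t_3+C\log(1/\alpha)\le4\alpha^{1-kN}$, for as long as (18) holds.

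It remains to check the bound on $\check a_n$. We have $\|H\|_{\rm op}\le Cd^Na^{k(N-1)}$. On $[t_2,t_3]$,
$$\int\|H\|_{\rm op}\,dt\le Cd^N\int a^{1-k}ds\le Cd^{-2}b_1^{1-k}.$$
On $[t_3,t_*+\alpha^{-1/2}]$ the integral is at most $Cd^N\alpha^{-1/2}$. This is $o(b_1^{1-k})$ for large $C_1$, since $b_1\le d^C\alpha$. By Lemma A.1, $\check a_n<3b_1$ throughout. This proves (i).

The norm $\|\mathcal W\|$ first reaches $3/4$ in $[t_3,t_*]$, which justifies the stopping rule of Section 3.

#### Proof of (ii)

Fix the data, and let $\Phi\ge0$ be the loss as a polynomial in the parameters. At time $t_*$ the parameters lie in a ball of radius $C$ that does not depend on $\alpha$, and $\Phi\le Cd^N\alpha$.

Łojasiewicz's inequality (1965) states that, near each zero of $\Phi$, $\|\nabla\Phi\|\ge c'\Phi^\vartheta$ for some $c'>0$ and $\vartheta<1$. By compactness, one such inequality holds on the ball of radius $C+1$ wherever $\Phi$ is small enough.

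While the flow stays in that ball, its length after $t_*$ is at most $\Phi(t_*)^{1-\vartheta}/(c'(1-\vartheta))$. This bound tends to zero with $\alpha$. For small $\alpha$ the flow therefore stays in the ball and converges to a zero of $\Phi$. Its limit satisfies $\|\mathcal W(\infty)-\mathcal W(t_*)\|\to0$ as $\alpha\to0$. Part (i) completes the proof. ∎

### A.5. Proof of Theorem 3.2

Let $k=1$. The residual $e=\tilde y-M\mathcal W$ satisfies $\mathcal R=M^*e$ and $\|e\|\le\|\tilde y\|\le2$. Note that $\rho^2\asymp\kappa/d$.

Put $\gamma=\delta^{1/3}$ and $\tau_0=c_0/\gamma$. Then $\tau_0\asymp\Theta\ge\log^2d$. We first fix a small constant $c_1$, as required in Step 3, and then a small constant $c_0$. Constants $C'$ may depend on $c_1$.

*Step 1: very small initialization.* Suppose $\alpha<\exp(-\tau_0/2)$. While all $P_n$ and $\mathcal G_{(n)}$ have operator norm at most $2\alpha$, Lemma A.2(d) bounds their speeds by $C\rho\alpha^N$. They therefore keep this bound for a time $c\alpha^{1-N}/\rho\ge\exp(\tau_0/2)$. During that time, $\|\mathcal W\|\le\sqrt d\,(2\alpha)^{N+1}\le\kappa^{-1/2}$, as required.

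From now on we assume $\alpha\ge\exp(-\tau_0/2)$.

*Step 2: isotropic fitting.* Use Section A.3 with $\theta=0$, $\Lambda=1$ and
$$\chi=\kappa\bar a^{N+1}/\rho,\qquad\beta=1-\chi\tanh\tau .$$
Then $\varepsilon_+=0$, and $\mu\le C\delta$ by (5). Let $\tau^*$ be the first $\tau\ge0$ with $\beta\le c_1\chi$. Since $\beta(\tau_0)<0$, we have $\tau^*\le\tau_0$.

Suppose first that $\tau^*>0$. On $[0,\tau^*]$ we have $\chi\le1/c_1$ and $\beta\ge c_1(1-\beta)$, so $\beta\ge c_1/2$. Hence $\tau^*$ is reached in finite time.

Assume that $\Delta\le\gamma^2$ and $\xi\le\gamma$ up to some point of this interval. The definitions of $\Delta$ and $\Delta_\perp$ give
$$\mathcal G=\rho^{-1}\alpha\sinh\tau\;\mathcal Y+O\big(\sqrt d\,\bar a(\Delta+\Delta_\perp+\delta)\big).$$
Also $\|\mathcal G\times_l(P_l-\bar aI)\|\le\|P_l-\bar aI\|\,\|\mathcal G_{(l)}\|_{\rm op}\le2\sqrt d\,\bar a^2\Delta$. Therefore
$$\mathcal W=\frac{1-\beta}\kappa\,\mathcal Y+O\big(\sqrt d\,\bar a^{N+1}(\Delta+\Delta_\perp+\delta)\big).$$
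Apply $M$, and use Lemma A.2(d) and $\sqrt{\kappa d}\,\bar a^{N+1}\asymp\chi$. This yields
$$\|e-\beta\tilde y\|\le C\chi(\Delta+\Delta_\perp+\delta),\qquad\xi\le C'\chi(\Delta+\Delta_\perp+\delta). \tag{20}$$

Let $\Psi(\tau)=\delta+\int_0^\tau(\delta+\xi)\,d\tau'$. By (8) and (9), $\Delta+\Delta_\perp\le C\Psi$. Hence $d\Psi/d\tau\le\delta+C'\chi\Psi$. Since $\int_0^\tau\chi\le\chi(\tau)\tanh\tau\le1$, Grönwall's inequality gives
$$\Psi\le C'\delta(1+\tau_0)\le2C'c_0\gamma^2 .$$
For small $c_0$ this gives $\Delta<\gamma^2$ and $\xi<\gamma$. So the estimates hold on all of $[0,\tau^*]$, and there
$$\bar a^N\|\mathcal G\|\le C\sqrt d\,\bar a^{N+1}\le C'\kappa^{-1/2}. \tag{21}$$
At $\tau^*$ we have $\|P_n-\bar aI\|_{\rm op}\le\gamma\bar a$, and (20) gives $\|e\|\le3c_1\chi$. If $\tau^*=0$, these two inequalities hold as well, and $\mathcal G=0$ at $\tau^*$.

*Step 3: the factors stop moving.* Freeze $\bar a$ and $\chi$ at their values at $\tau^*$, and let $e^*$ be the residual at that time. While all singular values of the $P_n$ lie in $[\bar a/2,2\bar a]$, Lemma A.2(d) gives
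$$\frac d{dt}\frac{\|e\|^2}2\le-\|\dot{\mathcal G}\|^2\le-c\kappa\bar a^{2N}\|e\|^2,\qquad\text{so}\qquad\int\|e\|\,dt\le\frac{C\|e^*\|}{\kappa\bar a^{2N}} .$$
In the same range, $\|\dot P_n\|_{\rm op}\le C\rho\bar a^N\|e\|$ and $\|\dot{\mathcal G}\|\le C\sqrt\kappa\,\bar a^N\|e\|$.

Each $P_n$ thus moves by at most $C\bar a\|e^*\|/\chi\le3Cc_1\bar a$. We choose $c_1$ to make this at most $\bar a/4$. The singular values then never leave $[\bar a/2,2\bar a]$, and the loss tends to zero.

The core moves by at most $C\kappa^{-1/2}\bar a^{-N}$. Together with (21), this gives
$$\|\mathcal W(t)\|\le C'\kappa^{-1/2}=C'\sqrt{m/d^N}\qquad\text{for all }t\ge0.$$
With Step 1, this proves the theorem. ∎
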